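# The Travel Cost of Goal-Oriented Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-oriented safe exploration, an agent must reach a target without taking an unsafe transition. The GoOSE algorithm saves measurements by measuring wherever a heuristic points, however far away that is. We determine how much of this saving survives when the agent has to walk. Let $N$ be the number of measurements GoOSE takes in a given world. We construct planar grid worlds in which every safe agent needs $\Omega(N^{3/2})$ steps. More generally, for $1\le a\le 3/2$, a guarantee of $O(N^a)$ measurements is compatible with $O(N^{3-a})$ steps and with no smaller exponent. The lower bound holds for both shortest-path heuristics proposed with GoOSE, with unit edge costs and any tie-breaking. A matching algorithm works for every heuristic. On graphs of maximum degree four, the optimal travel guarantee rises to $\Theta(N^2/\log N)$.

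## 1 Introduction

A rover in unknown terrain pays for the measurements that establish where it may drive, and for the driving itself. GoOSE (Turchetta et al., 2019) addresses the first cost. It plans optimistically towards the goal, measures where the plan leaves the certified region, and replans.

However, consecutive measurements can be far apart. In the Mars experiment of Turchetta et al., GoOSE takes fewer samples than the method of Wachi et al. (2018), but its trajectory costs about eighteen times as much. They suggest lowering the priority of distant states. In this paper, we ask whether this change, or any other, can keep the sample efficiency of GoOSE while making its travel comparably small.

**Related work.** The guarantees of Sui et al. (2015) and Turchetta et al. (2016, 2019) count measurements. Prajapat et al. (2024) remove their dependence on the size of the domain. They, and Murali et al. (2026), bound physical time by charging one longest trip per measurement. In our setting this accounting gives $O(N^2)$ steps.

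The cost of walking a search order is studied for A* by Felner et al. (2004). For classical orders the overhead is small. The first $N$ nodes of a heap-ordered tree can be found in $N^{1+o(1)}$ steps (Karp et al., 1986), and in $O(N\log^3N)$ expected steps (Borst et al., 2022). A target that breadth-first search finds within a ball of $N$ edges can be found in $O(N\log N)$ steps (Bouchard et al., 2020). Related lower bounds restrict the memory (Borst et al., 2022), restrict the algorithm (Sturtevant and Bulitko, 2016), or compare with a shortest path that no search is known to find (Papadimitriou and Yannakakis, 1991).

We borrow two ideas. Our lower bound forces an alternation between two locations, as in pointer chasing (Nisan and Wigderson, 1993). Our upper bound amortizes long trips by local exploration, as in Karp et al. (1986) and Awerbuch et al. (1999).

**Contribution.** We show that the overhead for GoOSE is polynomial, and we find the exact trade-off between measurements and travel. The lower bound applies to all randomized agents with unlimited memory. To our knowledge, it is the first polynomial lower bound of this kind for a standard best-first search. Its main ingredient is a planar construction in which replanning carries information between places that are far apart on foot.

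## 2 Problem Statement and Background

We are given an undirected graph $\mathcal G$ with unit edge lengths, a start $s$ and a goal $t$. As in the grid experiments of Turchetta et al. (2019), the constraint is on transitions. A *world* specifies which edges are safe. It is *solvable* if a safe path joins $s$ to $t$. We only consider solvable worlds.

A *measurement* reveals whether one edge is safe. We take measurements to be exact. Noise cannot help an agent, since the agent could add the noise itself.

**Sampling rules.** The *certified set* $X$ consists of the vertices joined to $s$ by edges measured to be safe. A *candidate* is an unmeasured edge with an endpoint in $X$. A *sampling rule* repeatedly measures a candidate, chosen from the past observations, until $t\in X$. We write $N$ for its number of measurements in the given world.

**GoOSE.** For a candidate $e$, let $g(e)$ be $1/2$ plus the distance from $s$ to $e$ along edges measured to be safe. Let $H(e)$ be the distance from the midpoint of $e$ to $t$ after deleting the edges measured to be unsafe. For $\lambda\in[0,1)$, the rule $\mathrm{GoOSE}_\lambda$ measures a candidate that minimizes the *score*
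$$\lambda\, g(e)+H(e),$$
with ties broken arbitrarily. The case $\lambda=0$ is the heuristic in Section 3 of Turchetta et al. (2019). The case $\lambda=1/\kappa$ is the heuristic with weight $\kappa>1$ in their Section 4.2. Appendix A gives a kernel and initial bounds for which their algorithm is exactly this rule.

**Walking agents.** An *agent* starts at $s$. It may measure or cross any edge incident to its current vertex. Crossing an unsafe edge ends the run in failure. We write $M$ for its number of measurements and $W$ for its number of steps. The agent is *safe* if, in every solvable world, it reaches $t$ with probability at least $0.99$.

An agent that knew in advance which edges a rule would measure could measure all of them in $2N$ steps, by a depth-first tour. Any larger cost is therefore due to missing information.

## 3 The Measurement–Travel Trade-off

In this section, we describe the hard worlds and the matching algorithm. All proofs are in the appendix.

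**Locks.** The safe edges form a tree with two long branches, one on each side of the grid. Boxes are attached alternately to the two branches, see Fig. 1. Each box has $r$ corridors of length $\Theta(r)$. Only one corridor, the *key*, ends in a safe door. Finding it by trial costs order $r^2$.

```
-w     ξ(k+1)         0                ξ(k)        w
 |       :            +----------------------------+  lid
 |       :            |
 |       :            |         +-----+-----+------+  bar
 |       :       wall |         +-+   +-+   +-+    |  stubs, gates
 |       :            |           |     |     |    |  corridors
 |       :            |           x     |     x    |  doors
 |       : -----------+-----------------+--------- |  floor
 |       : river                                   |  riser
```
*Figure 1: Box $k$, not to scale. Crosses mark unsafe doors. The floor ends next to the key column of box $k+1$, which lies above on the left. The river is the final safe path to the goal.*

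**Signals.** Behind the safe door lies a horizontal path, the floor. Once GoOSE has explored it, its optimistic routes must bend around the floor's end. That end is aligned with the key of the next box, so the key corridor gets the best score. GoOSE thus passes each box with $O(r)$ measurements.

**Alternation.** Consecutive boxes lie on different branches. An agent must either search the corridors or walk back through $s$ to use the signal. This gives our main result.

**Theorem 1.** *Fix $\lambda\in[0,1)$. For all integers $16\le r\le n$, there are a rectangular grid with $\Theta(nr)$ vertices, a start, a goal, and a distribution over solvable worlds with the following properties.*

1. *In each of these worlds, every run of $\mathrm{GoOSE}_\lambda$ has $N=\Theta(n)$.*
2. *Every safe agent has $\mathbb E M=\Omega(nr)$ or $\mathbb EW=\Omega(n^2/r)$.*
3. *Every safe agent has $\mathbb EW=\Omega(\min\{nr,\;n^2/r\})$.*

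*The constants depend only on $\lambda$, and the agent may know the distribution.*

**Looking ahead.** The matching agent simulates the sampling rule. Whenever it has to travel, it also surveys the neighborhood of its destination.

> **Algorithm 1.** Inputs: a sampling rule and radii $\rho_1\le\rho_2\le\cdots$.
>
> 1. Run the rule, answering its requests from stored measurements when possible.
> 2. At the $i$-th request that cannot be answered, walk along the rule's certified edges to an endpoint $u_i$ of the requested edge.
> 3. Explore depth-first from $u_i$ along safe edges, staying within distance $\rho_i$ of $u_i$ in $\mathcal G$. Measure all edges incident to visited vertices. Return to $u_i$ and resume the rule.
> 4. When the rule stops, walk to $t$.

**Theorem 2.** *Let $\alpha\in[0,1/2]$ and $\rho_i=\lceil i^{\alpha/(1-\alpha)}\rceil$. On every rectangular grid and for every sampling rule, Algorithm 1 reaches the goal, never crosses an unsafe edge, and has $M=O(N^{1+\alpha})$ and $W=O(N^{2-\alpha})$.*

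Together, the two theorems determine the attainable exponents.

**Corollary 1.** *Let $N$ be the number of measurements of $\mathrm{GoOSE}_\lambda$, and let $a\ge1$. A safe agent with $\mathbb EM=O(N^a)$ and $\mathbb EW=O(N^b)$ in all solvable grid worlds exists if and only if*
$$b\ge 3/2\qquad\text{and}\qquad a+b\ge3 .$$

## 4 Applications

### 4.1 Travel-aware heuristics

Theorem 1 covers every safe modification of GoOSE, including distance penalties. Taking $r$ to be a large constant shows that an agent guaranteeing $O(N)$ measurements needs $\Omega(N^2)$ steps in the worst case. This is the cost of walking to each request in turn.

At the other extreme, take $r=\lceil\sqrt n\rceil$. The grid then has $\Theta(N^{3/2})$ vertices and every safe agent needs $\Omega(N^{3/2})$ steps. Even with free measurements, the travel is of the same order as a tour of the entire grid.

### 4.2 General graphs

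The exponent $3/2$ relies on the geometry of the grid. On general graphs of bounded degree, only a logarithmic factor can be saved over $N^2$.

**Theorem 3.** *On graphs of maximum degree four, Algorithm 1 with $\rho_i=\lceil\log_4(i+1)\rceil$ has $W=O(N^2/\log N)$ for every sampling rule. Conversely, for arbitrarily large $n$, there are such a graph and a distribution over solvable worlds on which $\mathrm{GoOSE}_0$ always has $N=\Theta(n)$, while every safe agent has $\mathbb EW=\Omega(n^2/\log n)$.*

## 5 Conclusion

We determined how far the sample efficiency of GoOSE can be converted into travel efficiency. On planar grids, the optimal guarantees for measurements and steps multiply to $N^3$, and the travel guarantee cannot fall below $N^{3/2}$. These are worst-case statements. They leave open whether travel-aware heuristics do better on typical draws from a stationary Gaussian process.

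## A Definitions

**GoOSE as a sampling rule.** Given confidence bounds $l\le q\le u$ on the constraint, Turchetta et al. (2019) use a decision $z$ to admit a decision $x$ pessimistically if $l(z)\ge Ld(x,z)$, and optimistically if $u(z)\ge Ld(x,z)+\epsilon$. They iterate these operations, keeping the decisions that can be reached and safely returned from. A *target* is an optimistic decision that is not admitted pessimistically. An *expander* for a target $x$ is a decision $z$ in the pessimistic set with $u(z)-l(z)>\epsilon$ and $u(z)\ge Ld(x,z)$. GoOSE observes an expander of the highest-priority target that has one.

Subdivide each edge $e$ of $\mathcal G$ into four links of cost $1/4$. Call the middle point $e$, and call its two neighbors the *lookouts* of $e$. Take orthonormal vectors $\mathbf 1_e$. Set $\phi=0$ at the original vertices, $\phi=\mathbf 1_e$ at the lookouts of $e$, and $\phi=2\cdot\mathbf 1_e$ at $e$. Let
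$$q=5+\langle\theta,\phi\rangle,\qquad \theta_e=0\text{ if $e$ is safe},\qquad \theta_e=-3\text{ otherwise}.$$
Use the prior mean $5$, the kernel $\langle\phi(x),\phi(z)\rangle$ and its pseudometric $d$. Take $L=3$, $\epsilon=1$, confidence scaling at least $3$, seed $\{s\}$, and the valid initial upper bound $u\equiv5$. Then $q$ is $L$-Lipschitz and is negative exactly at the unsafe edges. An exact observation at a lookout of $e$ reveals $\theta_e$ and nothing else.

The seed admits all vertices and lookouts. Every decision other than $e$ and its lookouts is at distance at least $2$ from $e$, so it can neither admit $e$ nor be its expander. A lookout admits $e$ pessimistically exactly when $e$ has been measured safe, and optimistically unless $e$ has been measured unsafe. Hence the targets with expanders are precisely our candidates. The two heuristics rank them by the score of Section 2.

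**The hard worlds.** Let $r\ge16$, let $m$ be a positive multiple of $4$, and set
$$K=\lceil 24/(1-\lambda)\rceil,\qquad b=Kr,\qquad h=Kb,\qquad w=Kh,\qquad P=2Kw .$$
The grid is $\{-w,\dots,w\}\times\{-1,\dots,(m+1)P\}$. We write $u=(x_u,y_u)$, and $\|\cdot\|$ is the $\ell_1$ norm.

Let $\mathcal C=\{w-K,w-2K,\dots,w-rK\}$. Fix $c_1=w-K$ and draw the keys $c_2,\dots,c_m$ independently and uniformly from $\mathcal C$. Put $\xi_k=(-1)^kc_k$, $s=(0,-1)$ and $t=(\xi_1,0)$.

The safe edges are those of the base, the $m$ boxes and the river. The *base* is row $-1$. For even $k$, with $y=kP$, box $k$ has the following pieces. For odd $k$, reflect them in the axis $x=0$.

- The *riser* runs up column $w$ to height $y+h+1$. It starts at height $y-3P/2$, or at height $-1$ if $k\le2$.
- The *bar* runs along row $y+h+1$ from $x=w$ to $x=w-b-1$.
- For each $c\in\mathcal C$, a *stub* joins $(c-1,y+h+1)$ to $(c-1,y+h)$. A *gate* edge continues to its *head* $(c,y+h)$. A *corridor* descends from there to $(c,y+1)$.
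- The edges from $(c,y+1)$ to $(c,y)$, for $c\in\mathcal C$, are the *doors*. Only the door with $c=c_k$ is safe.
- If $k<m$, the *floor* runs along row $y$ from $x=w-1$ to $x=1-c_{k+1}$. The *wall* runs from $(0,y)$ to $(0,y+P/2)$, and the *lid* continues to $(w,y+P/2)$.

Let $\tau_1=\tau_2=0$ and $\tau_k=(k-3/2)P+1$ for $k\ge3$. The *river* starts at $(\xi_m,mP)$. For $k=m,\dots,2$, it descends column $\xi_k$ to height $\tau_k$ and then moves horizontally to column $\xi_{k-1}$. It ends at $t$.

The safe edges form a tree, which we root at $s$. Lid $k$ leads into riser $k+2$, so even and odd boxes lie on two branches that meet only at $s$. A vertex shared by two pieces belongs to the one nearer to $s$, and gates and doors own no vertices. We write $g(u)$ for the depth of $u$ in the tree.

A gate or corridor of box $k$ is *false* if $c\ne c_k$. The *exit* is the true gate of box $m$. The *trunk* consists of the vertices reachable from $s$ without crossing a false gate or the exit. The *approach* of box $k$ is the tree path from its riser to its safe door, together with its floor.

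## B Preliminary lemmas

Arguments about a single box are written for even $k$. The odd case is the mirror image. The first lemma controls the term $\lambda g$ in the score.

**Lemma 1.** *Let $z$ be an endpoint of a gate of box $k$, and let $u\ne z$ be a tree vertex outside the river. Then*
$$\lambda\,(g(u)-g(z))<\|u-z\| .$$
*If $u$ lies on the base or in a box $j<k$, then $g(u)<g(z)$.*

*Proof.* Let $\Delta=2w+2h+4\le3w$. Adding the lengths of the pieces gives, for $u$ in box $j$,
$$g(u)=y_u+w+1+\lfloor (j-1)/2\rfloor\Delta+\eta(u),\qquad 0\le\eta(u)\le\Delta, \tag{1}$$
where $\eta=0$ on risers. If $j<k$, then $y_u\le y_z-P/2$, so $g(u)-g(z)\le\Delta-P/2<0$. On the base, $g(u)\le w<g(z)$.

For the remaining vertices we claim the following bounds.

| Location of $u$ | Upper bound on $g(u)-g(z)-\lVert u-z\rVert$ | Lower bound on $\lVert u-z\rVert$ |
|---|---|---|
| riser, bar or stub of box $k$; the corridor of $z$'s gate | $0$ | $1$ |
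| another corridor of box $k$ | $2$ | $K-1$ |
| floor $k$ | $4b$ | $h$ |
| wall $k$ or riser $k+1$ | $3h$ | $w/2$ |
| lid $k$ | $3w$ | $P/4$ |
| elsewhere in a box $j>k$ | $6(j-k)w$ | $(j-k)P/8$ |

The last column follows from the coordinates. For the middle column, let $o$ be the top of riser $k$. Since $g(z)\ge g(o)+\|z-o\|$, the quantity to be bounded is at most $g(u)-g(o)-\|u-o\|$. Within box $k$, this is at most $0$ on the riser, bar and stubs, $2$ on corridors, $2b+2$ on the floor, $2h+4$ on the wall, and $\Delta$ on the lid. On the corridor of $z$'s gate, $g(u)-g(z)=\|u-z\|$.

On riser $k+1$, equation (1) gives $g(u)-g(z)\le|y_u-y_z|+\Delta$, while $\|u-z\|\ge|y_u-y_z|+2w-b-1$. The difference is at most $2h+b+5\le3h$. In the last row, (1) gives the bound $(\lceil (j-k)/2\rceil+1)\Delta\le6(j-k)w$.

In every row the ratio of the two entries is at most $24/K\le1-\lambda$. Hence $g(u)-g(z)\le(2-\lambda)\|u-z\|$. The claim follows from $\lambda(2-\lambda)<1$. ∎

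Now let $X$ be a subtree of the trunk containing $s$. A *tip* is a tree vertex outside $X$ whose parent is in $X$. Let $D(u)$ be the distance from $u$ to $t$ in the full grid with the vertices of $X$ deleted. Define
$$\Sigma_k=\sum_{i=2}^k(c_i+c_{i-1}),\qquad \Phi_k(x,y)=y+|x-\xi_k|+\Sigma_k .$$

**Lemma 2.** *If floors $1,\dots,j-1$ lie in $X$, then $D(p)\ge\Phi_j(p)$ for every $p\notin X$ with $y_p>(j-1)P$.*

*Proof.* The case $j=1$ is the $\ell_1$ bound. Otherwise, consider a path from $p$ to $t$ that avoids $X$. For $i=j,\dots,2$, let $x_i$ be its abscissa when it first reaches row $(i-1)P$, and put $x_1=\xi_1$.

Floor $i-1$ and its riser lie in $X$, so $(-1)^ix_i\ge c_i$. The signs of the $x_i$ therefore alternate, and the number of horizontal steps is at least
$$|x_p-x_j|+\sum_{i=2}^j(|x_i|+|x_{i-1}|)\ \ge\ |x_p-x_j|+|x_j-\xi_j|+\Sigma_j\ \ge\ |x_p-\xi_j|+\Sigma_j .$$
There are also at least $y_p$ vertical steps. ∎

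**Lemma 3.** *A tip $u$ satisfies*
$$D(u)\le\begin{cases}\Phi_k(u)&\text{on the approach of box }k,\\ \Phi_{k+1}(u)&\text{on wall }k,\\ \Phi_{k+1}(u)+2&\text{on lid }k,\\ \Phi_1(u)+2&\text{on the base.}\end{cases}$$

*Proof.* Call the part of column $\xi_k$ at heights $\tau_k,\dots,kP-1$ *shaft $k$*. The shafts and the river avoid the trunk. Descending shaft $k$ and then following the river shows that $D\le\Phi_k$ on this shaft.

From a tip on the approach, we reach shaft $k$ as follows.

- From the riser, or from the bar with $x_u\ge\xi_k$, move horizontally to column $\xi_k$ and descend.
- From the floor, step down and then move horizontally to column $\xi_k$.
- From any other vertex, follow the tree to the safe door and keep descending.

Each step decreases $\Phi_k$ by one. Every trunk vertex met after $u$ is a descendant of $u$, and so lies outside $X$.

From wall $k$, move horizontally to shaft $k+1$. From lid $k$, first step up, which costs one step and raises $\Phi_{k+1}$ by one, and then move horizontally to that shaft. From the base, step up and move horizontally to $t$. These paths avoid $X$ for the same reason. ∎

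## C Measurements of GoOSE

**Lemma 4.** *In every hard world, $\mathrm{GoOSE}_\lambda$ never measures a false gate, and $mP\le N\le16mP$.*

*Proof.* Until a false gate or the exit is measured, $X$ is a subtree of the trunk. Suppose that during this period the rule selects a gate $e=v^-v$ of box $k$, with $v^-\in X$ and head $v$.

*Step 1: comparison with tips.* Consider a path from the midpoint of $e$ to $t$ that attains $H(e)$. Suppose it meets $X$. Let $u$ be its last vertex in $X$ and let $e'$ be the next edge. Then $e'$ is a candidate, and
$$H(e)-H(e')\ge\max\{1,\|u-v^-\|\},\qquad g(e')-g(e)\le g(u)-g(v^-).$$
By Lemma 1, or directly if $u=v^-$, the edge $e'$ has a smaller score than $e$. This is impossible, so the path avoids $X$.

Edges with no endpoint in $X$ are unmeasured. It follows that
$$H(e)=D(v)+\tfrac12<\infty. \tag{2}$$
The parent edge of any tip $u$ is a candidate with score at most $\lambda(g(u)-\frac12)+D(u)+\frac12$. Therefore
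$$D(v)-D(u)\le\lambda\,(g(u)-g(v)). \tag{3}$$
By Lemma 1, every tip $u\neq v$ also satisfies
$$D(v)<D(u)+\|u-v\|. \tag{4}$$

Let $j$ be the first index whose floor is not contained in $X$, with $j=m$ if there is none. We show that $k=j$ and that $e$ is the true gate.

*Step 2: $k>j$ is impossible.* Take the tip $u$ on the tree path to a missing vertex of floor $j$. It lies on the base, on wall or lid $j-2$, or on the approach of box $j$. Lemmas 2 and 3 give
$$D(u)\le jP+h+2w+3+\Sigma_j<(j+1)P+h+\Sigma_j\le D(v).$$
Lemma 1 gives $g(u)<g(v)$. This contradicts (3).

*Step 3: $k<j$ is impossible.* Here floors $1,\dots,k$ and riser $k$ lie in $X$. Floor $k$, its riser, its wall, its lid and the boundary of the grid enclose $v$. Since $D(v)<\infty$, there is a tip $u$ on the wall or the lid. Consider a shortest path from $v$ to $t$ that avoids $X$.

If $u$ is on the wall, the path meets column $0$ before it reaches row $kP$. It does so at a vertex $p$ with $y_p\ge y_u$. By Lemmas 2 and 3,
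$$D(v)\ge\|v-p\|+\Phi_{k+1}(p)=\|v-p\|+\|p-u\|+\Phi_{k+1}(u)\ge\|v-u\|+D(u).$$

If $u$ is on the lid, the whole wall lies in $X$. The path must then reach row $y_u+1$, and it first does so at a vertex $p$ with $x_p\ge x_u$. Hence
$$D(v)\ge\|v-p\|+(x_p-x_u)+1+\Phi_{k+1}(u)\ge\|v-u\|+2+\Phi_{k+1}(u)\ge\|v-u\|+D(u).$$
Both cases contradict (4).

*Step 4: if $k=j$, the gate is true.* Suppose it is false, so that $|x_v-\xi_k|\ge K$. For every tip $u$ on the approach of box $k$, Lemmas 2 and 3 give
$$D(v)-D(u)\ge\Phi_k(v)-\Phi_k(u).$$
Let $f=(\xi_k,kP)$ be the lower end of the safe door. There are three cases.

(a) *$f\notin X$.* This is always the case if $k=m$. Let $u$ be the tip on the tree path from the top $o$ of the riser to $f$. All steps of this path but one decrease $\Phi_k$, so
$$g(u)+\Phi_k(u)\le g(o)+\Phi_k(o)+2.$$
On the other hand, $g(v)=g(o)+\|v-o\|+2$ and $\Phi_k(v)\ge\Phi_k(o)-\|v-o\|$. Thus $\Phi_k(v)-\Phi_k(u)\ge g(u)-g(v)$.

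If $u$ is on the bar, then $\xi_k-1\le x_u\le x_v-2$, because $v^-\in X$. Otherwise $|x_u-\xi_k|\le1$. In both cases $|x_u-\xi_k|\le|x_v-\xi_k|-2$ and $y_u\le y_v+1$, so $\Phi_k(v)-\Phi_k(u)\ge1$. We obtain $D(v)-D(u)\ge\max\{1,g(u)-g(v)\}$, which contradicts (3) because $\lambda<1$.

(b) *$f\in X$, and the floor has a tip $u$ to the right of $f$.* Then $\Phi_k(v)-\Phi_k(u)\ge h-b$ and $g(u)-g(v)\le h+2b$. Since $(1-\lambda)h\ge24b$, we have $h-b>\lambda(h+2b)$. This contradicts (3).

(c) *Otherwise,* the floor has a tip $u$ to the left of $f$, and all of row $kP$ to the right of $u$ lies in $X$. A shortest path from $v$ that avoids $X$ meets this row at a vertex $p$ with $x_p\le x_u$. Therefore
$$D(v)\ge\|v-p\|+\Phi_k(p)=\|v-p\|+\|p-u\|+\Phi_k(u)\ge\|v-u\|+D(u),$$
which contradicts (4).

*Step 5: the river.* Steps 2–4 show that the exit $e_0$ is selected before any false gate, and that all floors lie in $X$ at that time. Let $S$ be its score at that time, and let $e_0,e_1,\dots$ be the tree path from it to $t$. By (2) and Lemma 2, $H(e_0)$ equals the length of this path from the midpoint of $e_0$.

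When $e_i$, with $i\ge1$, is the next unmeasured edge of this path, its score is therefore at most $S-(1-\lambda)i<S$. Every other safe candidate had score at least $S$ when $e_0$ was selected. Its score cannot decrease, since its depth is fixed and $H$ is nondecreasing. By induction, the $e_i$ are the only safe edges measured from then on.

The final certified set lies in the trunk, the last true corridor and the river. These have at most $m(3.5P+10w)\le4mP$ vertices. Each measured edge is incident to this set, so $N\le16mP$. The safe path to $t$ has at least $mP$ edges, so $N\ge mP$. ∎

## D Travel of walking agents

An agent *probes* an edge when it measures it or attempts to cross it. Let $T_k$ be the first time it probes the safe door of box $k$, with $T_k=\infty$ if it never does. Call box $k$ *searched* if at least $r/16$ of its unsafe doors are probed before $\min\{T_{k-1},T_k\}$.

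**Lemma 5.** *Fix a safe agent and an even $k$ with $4\le k\le m$. With probability at least $0.74$, box $k$ is searched, or box $k-1$ is searched, or $T_{k-2}<T_{k-1}<T_k<\infty$.*

*Proof.* Let $i\ge2$. Fix the agent's random choices and all keys except $c_i$. Before time $\min\{T_{i-1},T_i\}$, the agent is confined to the vertices reachable without crossing the safe doors of boxes $i-1$ and $i$. This set does not depend on $c_i$. Neither does the status of any edge incident to it, apart from the doors of box $i$.

Consider the run, stopped at $T_{i-1}$, in which every door of box $i$ is treated as unsafe. It probes distinct doors of box $i$ in an order that does not depend on $c_i$. The real run agrees with it until time $\min\{T_{i-1},T_i\}$. If $T_i<T_{i-1}$ and box $i$ is not searched, then $c_i$ is among the first $\lceil r/16\rceil\le r/8$ doors in this order. This has probability at most $1/8$.

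With probability at least $0.99-2/8$, the agent reaches $t$ and this event occurs for neither $i=k$ nor $i=k-1$. Reaching $t$ requires passing all even boxes in order, so $T_{k-2}<T_k<\infty$. If $T_{k-1}>T_k$, box $k$ is searched. If $T_{k-1}<T_{k-2}$, box $k-1$ is searched. Otherwise the third alternative holds. ∎

**Lemma 6.** *Let $U$ be the number of distinct false gates and edges of false corridors that a safe agent crosses. Then*
$$\frac{16\,\mathbb EU}{rh}+\frac{\mathbb EW}{2mP}\ge0.185\,m\qquad\text{and}\qquad\frac{16\,\mathbb EM}{rh}+\frac{\mathbb EW}{2mP}\ge\frac m{40}.$$

*Proof.* Apply Lemma 5 to the $m/4$ even indices $k\in(m/2,m]$. Before $T_i$, a door of box $i$ can only be probed from its corridor. A searched box therefore contributes at least $rh/16$ to $U$.

In the third alternative, the agent changes branch twice between times $T_{k-2}$ and $T_k$. It passes through $s$ each time, so it takes at least $4(k-1)P\ge2mP$ steps. Different values of $k$ involve different boxes and disjoint sets of steps. Summing and taking expectations proves the first inequality.

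For the second, fix a world and an edge $e$ of the kind counted by $U$. Making $e$ unsafe leaves the world solvable, and the runs in the two worlds agree until $e$ is first probed. Since the agent is safe, it crosses $e$ before measuring it with probability at most $0.01$. There are at most $mrh$ such edges, so $\mathbb EU\le\mathbb EM+0.01\,mrh$. Substituting this into the first inequality proves the second. ∎

## E Main results

**Proof of Theorem 1.** Take $m=4\lceil n/r\rceil$. Then $mr=\Theta(n)$ and $h,w,P=\Theta(r)$, so the grid has $\Theta(nr)$ vertices. Lemma 4 gives the first claim. The second inequality of Lemma 6 gives $\mathbb EM\ge mrh/1280$ or $\mathbb EW\ge m^2P/40$, which is the second claim. The third follows from the first inequality of Lemma 6 and $U\le W$. ∎

**Proof of Theorem 2.** The agent crosses only edges it has measured to be safe, and it simulates the rule exactly. Let $F\le N$ be the number of surveys, that is, of executions of step 3. Survey $i$ measures all edges incident to vertices within safe distance $\rho_i$ of $u_i$. Hence every later $u_j$ is at safe distance more than $\rho_i$ from $u_i$.

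Suppose $F\ge2$ and put $\rho=\rho_{\lceil F/2\rceil}$. The rule's final certified graph is connected and has at most $N+1$ vertices. In this graph, the balls of radius $\lfloor\rho/2\rfloor$ around the vertices $u_i$ with $i\ge\lceil F/2\rceil$ are disjoint. Each has at least $\rho/2$ vertices. Thus
$$F\,\rho_{\lceil F/2\rceil}\le4(N+1). \tag{5}$$

For the stated radii, this gives $F=O(N^{1-\alpha})$ and $\rho_F=O(N^\alpha)$. These bounds also hold if $F=1$. Each survey takes $O(\rho_F^2)$ measurements and steps, and each trip takes at most $N$ steps. Therefore
$$M=O(N^{1+\alpha}),\qquad W=O(N^{2-\alpha}+N^{1+\alpha})=O(N^{2-\alpha}).\qquad∎$$

**Proof of Corollary 1.** For sufficiency, use Theorem 2 with $\alpha=\min\{a-1,1/2\}$. For necessity, the third claim of Theorem 1 with $r=\lceil\sqrt n\rceil$ gives $b\ge3/2$. If $a<3/2$, take $r=\lceil n^\alpha\rceil$ with $a-1<\alpha<1/2$. For large $n$, the bound $\mathbb EM=O(n^a)$ excludes the first alternative of the second claim, so $b\ge2-\alpha$. Now let $\alpha$ decrease to $a-1$. ∎

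**Proof of Theorem 3.** For the upper bound, (5) holds on every graph and gives $F=O(N/\log N)$. Survey $i$ costs $O(4^{\rho_i})=O(N)$, and so does each trip.

*Construction.* Let $d\ge4$ be even and let $m=2^{d/2}$. The graph has a start $s$, a path $t=f_0,f_1,\dots,f_m$, and $m$ boxes. Box $k$ consists of three complete binary trees of depth $d$, with roots $a^k,b^k,z^k$. Their vertices $a_\omega,b_\omega,z_\omega$ are indexed by binary words $\omega$.

Within each box, add the edges $b_\omega z_\omega$ for nonempty $\omega$ and the *doors* $a_\omega z_\omega$ for $|\omega|=d$. Finally, add the edges $z^{k-1}b^k$, $b^{k-1}a^k$ and $z^kf_k$, where $z^0=b^0=s$. The maximum degree is four.

Each box has an independent uniform key in $\{0,1\}^d$. Write $\bar\omega$ for $\omega$ with its last bit flipped. The following edges are safe:

- the path $z^m,f_m,\dots,f_0$ and all edges $z^{k-1}b^k$ and $b^{k-1}a^k$;
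- in each box, the whole $a$-tree and the door at the key;
- for each nonempty prefix $\omega$ of the key, the parent edges of $b_\omega$, $b_{\bar\omega}$ and $z_\omega$, and the edge $b_{\bar\omega}z_{\bar\omega}$.

These edges form a tree. The even and odd safe doors lie on branches that meet only at $s$. Call $b^k$ and the vertices $b_\omega,b_{\bar\omega},z_{\bar\omega}$ of the last item the *signal* of box $k$.

*Measurements.* Define tips and $D$ as before. Since $\lambda=0$, a shortest optimistic path from the selected edge avoids $X$: otherwise the edge after its last vertex in $X$ would have a smaller score. So whenever a safe edge is selected, it leads to a tip with minimal, finite $D$.

We argue by induction on $k$. Suppose that $z^{k-1}$ has just been certified, that all roots of earlier boxes lie in $X$, and that no vertex of a box $i\ge k$ does. Tips in earlier boxes then have $D=\infty$. Until $z^k$ is certified, $D(z^k)=k+1$, and all other box vertices outside $X$ have $D\ge k+2$.

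A tip in the signal of box $k$ has $D\le(d+1)+(k+1)$. A path from a tip $a^k$ or $a^{k+1}$ must descend its $a$-tree, cross a door, and climb $d$ levels to another root of its box. Hence, when these vertices are tips,
$$D(a^k)\ge2d+k+2,\qquad D(a^{k+1})\ge2d+k+3 .$$
The whole signal is therefore certified before either of them.

From then on, any tip $a_{\bar\omega}$ has $D=\infty$, because its parent, $b_{\bar\omega}$ and $z_{\bar\omega}$ separate it from $t$. The tip on the safe path from $a^k$ to $z^k$ has $D\le2d+k+2$. So this path is certified next, which completes the induction.

Each box contributes $5d+3$ certified vertices. After $z^m$, only the path $f_m,\dots,f_0$ is added. Thus $N=\Theta(md)$.

*Travel.* The proof of Lemma 5 applies unchanged with $r=2^d=m^2$. Indeed, the key of box $i$ affects only its doors and edges beyond the safe doors of boxes $i-1$ and $i$.

Searching a box requires visiting at least $m^2/16\ge md/16$ leaves of its $a$-tree. The safe door of box $i$ is at depth at least $(i-1)d$. For even $k>m/2$, the third alternative of Lemma 5 therefore costs at least $4(k-2)d\ge2md$ steps. Summing over these $m/4$ indices as in Lemma 6 gives $\mathbb EW=\Omega(m^2d)$. With $n=md$, we have $d=\Theta(\log n)$, so $\mathbb EW=\Omega(n^2/\log n)$. ∎
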